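\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Cost}{Cost}
\newcommand{\E}{\mathbb E}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\title{Scheduling Leapfrog: The Gradient Complexity\\ of Gaussian Hamiltonian Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hamiltonian Monte Carlo with the leapfrog integrator samples a $d$-dimensional Gaussian of condition number $\kappa$ with $\widetilde O(\sqrt\kappa\,d^{1/4})$ gradients. Apers, Gribling and Szil\'agyi proved this bound and expected it to be tight for leapfrog. We settle the question for the Metropolized sampler, and the answer depends on whether the step size may vary inside a trajectory. If it may not, the bound is tight under every randomization of the step size and the trajectory length. If it may, one explicit schedule of positive steps reduces the cost to $\widetilde O(\sqrt\kappa+d^{1/4})$. No prescribed schedule improves on this sum by more than logarithmic factors when $\log^4d\le\kappa\le e^{c\sqrt d}$. For fixed $\kappa>1$, the optimal exponent of $d$ lies strictly between $0$ and $1/4$. It tends to $1/4$ as $\kappa\to\infty$ and to $0$ as $\kappa\to1$. The last statement follows from a calibration of the schedule that makes leapfrog conserve energy exactly at any finite list of frequencies.
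\end{abstract}

\section{Introduction}

Hamiltonian Monte Carlo (HMC) proposes moves by integrating Hamilton's equations, usually with the leapfrog method, and accepts them according to the error in the energy \citep{duane}. Two effects limit the step size. The stiffest direction of the target contributes a factor $\sqrt\kappa$ to the number of steps, and the accumulation of energy errors over $d$ coordinates contributes a factor $d^{1/4}$ \citep{beskos}. For Gaussian targets, \citet{apers} proved that $\widetilde O(\sqrt\kappa\,d^{1/4})$ gradients suffice, and wrote that they expect this to be tight for the usual leapfrog integrator. Must the two factors be multiplied?

We approach this question through an idea from flow matching. \citet{levy} keep a second-order solver fixed and use one scalar schedule to cancel its terminal error in all covariance eigendirections at once, first to leading order and then exactly. HMC suits this idea because the Metropolis test sees only the end of a trajectory. The scalar schedule available here is the sequence of leapfrog step sizes.

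We first reduce the energy error of a schedule to a single polynomial in the frequency. We then construct a schedule for which this polynomial is uniformly small. Its steps start small, grow geometrically until they are comparable to the stability limit, stay there for a random time, and shrink again. The dimension affects only the two ramps and the condition number affects only the plateau, so the cost becomes $\widetilde O(\sqrt\kappa+d^{1/4})$.

Next, we prove lower bounds. Constant steps require $\Omega(\sqrt\kappa\,d^{1/4})$ gradients, which confirms the expectation of Apers et al.\ for that class. For arbitrary schedules, we show that the errors of different steps cannot cancel at imaginary frequencies. This limits their cancellation at real frequencies and proves that the additive bound is optimal, up to logarithms, over a wide range of $\kappa$.

Finally, we fix $\kappa$ and adapt the calibration argument of Levy and Elad to remove the energy error at $r$ prescribed frequencies, with a step count that is exponential in $r$. Schedules of this kind beat the exponent $1/4$ on the whole class of Gaussians with condition number $\kappa$, without knowledge of their eigenvalues.

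\section{Problem Setup and Exact Energy Error}
\label{s:setup}

Throughout, $c$ and $C$ are positive absolute constants unless a dependence is stated.

\paragraph{Gaussian target.}
Let $\pi=\mathcal N(\mu,A^{-1})$ with $I\preceq A\preceq\kappa I$, and write
\[
W=\sqrt\kappa,\qquad V(x)=\tfrac12(x-\mu)^\top A(x-\mu),\qquad H(x,p)=V(x)+\tfrac12|p|^2 .
\]
The eigenvalues of $A$ are $\omega_1^2,\dots,\omega_d^2$, with frequencies $\omega_j\in[1,W]$.

\paragraph{Scheduled leapfrog sampling.}
A leapfrog step of size $h$ performs the updates
\[
p\leftarrow p-\tfrac h2\nabla V(x),\qquad x\leftarrow x+hp,\qquad p\leftarrow p-\tfrac h2\nabla V(x).
\]
A \emph{schedule} is a sequence of positive steps $(h_1,\dots,h_S)$ with $h_n=h_{S+1-n}$. Its duration is $T=\sum_nh_n$, and it uses $S$ new gradients. A \emph{rule} is a probability distribution on schedules.

One iteration draws a schedule from the rule and a momentum $p\sim\mathcal N(0,I)$, independently of each other and of the past. It applies the steps to obtain $(x',p')$ and accepts $x'$ with probability $\min(1,e^{-\Delta})$, where $\Delta=H(x',p')-H(x,p)$. The symmetry of the schedule makes the integrator reversible, so the resulting kernel $P$ is reversible with respect to $\pi$. An \emph{unadjusted} iteration always accepts.

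\paragraph{Gradient complexity.}
Let $n_{\rm mix}$ be the least $n$ such that $\TV(\nu P^n,\pi)\le1/10$ for every initial law $\nu\le2\pi$. Define
\begin{equation}
\Cost(d,\kappa)=\inf_{\text{rules}}\ \sup_{I\preceq A\preceq\kappa I}\ \E[S]\,n_{\rm mix}.
\label{e:cost}
\end{equation}
We write $\Cost_{\rm const}$ for the same quantity when every schedule must have $h_1=\dots=h_S$. In that case the pair $(h_1,S)$ may still have any joint distribution.

\subsection{The exact energy error}

In the eigenbasis of $A$, put $y_j=\omega_j(x-\mu)_j$. At frequency $\omega$, a schedule acts on $(y,p)$ by
\begin{equation}
M(\omega)=L(h_S\omega)\cdots L(h_1\omega),\qquad
L(z)=\begin{pmatrix}1-z^2/2&z\\-z+z^3/4&1-z^2/2\end{pmatrix}.
\label{e:M}
\end{equation}
The following elementary identities are of a standard kind; compare \citet{bcs,processed}.

\begin{proposition}
\label{p:exact}
Every schedule has real polynomials $a$ (even) and $b,\rho$ (odd) such that
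\[
M=\begin{pmatrix}a&\rho+b\\ \rho-b&a\end{pmatrix},\qquad a^2+b^2=1+\rho^2 .
\]
The energy error is $\Delta=\sum_j\Delta_j$, where, with the polynomials evaluated at $\omega_j$,
\begin{equation}
\Delta_j=\rho\,\big[(\rho-b)y_j^2+2ay_jp_j+(\rho+b)p_j^2\big].
\label{e:delta}
\end{equation}
At stationarity, $\E e^{-\Delta_j/2}=(1+\rho(\omega_j)^2)^{-1/2}$.
\end{proposition}

\subsection{From a small energy error to mixing}

Call a rule \emph{$\eta$-accurate} if, for every $\omega\in[1,W]$,
\[
|\rho(\omega)|\le\eta\ \text{ almost surely},\qquad \E\,a(\omega)^2\le\tfrac23 .
\]
For $0<\varepsilon\le1/10$ and $B\ge0$, set $\Lambda=\log\big((d+B^2)/\varepsilon\big)$. A \emph{cold start} is a point $x_0$ with $|A^{1/2}(x_0-\mu)|\le B$.

\begin{proposition}
\label{p:mix}
There is an integer $k\le C\Lambda$ such that every $\eta$-accurate rule has the following properties.
\begin{enumerate}
\item[(a)] If $\eta\le c/(\sqrt d\,\Lambda^2)$, then $Ck\log(1/\varepsilon)$ Metropolized iterations give total variation error at most $\varepsilon$ from every $\nu$ with $\|d\nu/d\pi\|_{L^2(\pi)}\le2$. The same holds from a cold start if they are preceded by $k$ unadjusted iterations.
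\item[(b)] If $\eta\le c\varepsilon/(\sqrt d\,\Lambda)$, then $k$ unadjusted iterations from a cold start give error at most $\varepsilon$.
\end{enumerate}
\end{proposition}

Both propositions are proved in Appendix~\ref{a:setup}. The design problem is therefore to make $\rho$ roughly as small as $d^{-1/2}$ on $[1,W]$ with few steps.

\section{An Additive Bound from a Step-Size Ramp}
\label{s:ramp}

Fix a small growth rate $\gamma>0$, and let
\[
G(x)=\big(1+\max(x,0)^4\big)^{1/4}-1,\qquad K=\big\lceil\gamma^{-1}\log(e/\gamma)\big\rceil .
\]
The \emph{ramp rule} draws $J$ uniformly from $\{0,\dots,\lceil4W\rceil-1\}$ and takes the steps
\begin{equation}
h(n)=\frac1W\exp\!\big(-G(\gamma(|n|-J))\big),\qquad n=-(J+K),\dots,J+K .
\label{e:ramp}
\end{equation}
The middle $2J+1$ steps equal $1/W$, which is half the stability limit, in every dimension. The energy error along this plateau can be of order $d$. Almost all of it is removed during the descent.

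\begin{theorem}
\label{t:ramp}
For $\gamma\le c$, the ramp rule is $C\gamma^2\log(e/\gamma)$-accurate and uses at most $8W+2K+1$ steps. With a suitable $\gamma$, the Metropolized sampler of Proposition~\ref{p:mix}(a) and the unadjusted sampler of Proposition~\ref{p:mix}(b) reach error $\varepsilon$ with, respectively,
\[
C\big(\sqrt\kappa+d^{1/4}\Lambda^{5/2}\big)\Lambda\log(1/\varepsilon)
\qquad\text{and}\qquad
C\big(\sqrt\kappa+d^{1/4}\varepsilon^{-1/2}\Lambda^2\big)\Lambda
\]
gradients. In particular, for $d\ge2$,
\[
\Cost(d,\kappa)\le C\big(\sqrt\kappa\log d+d^{1/4}\log^{7/2}d\big).
\]
\end{theorem}

Appendix~\ref{a:ramp} contains the proof. The corresponding bounds of \citet{apers} are $\widetilde O(\sqrt\kappa\,d^{1/4}\log(1/\varepsilon))$ and $\widetilde O(\sqrt\kappa\,d^{1/4}\varepsilon^{-1/2})$.

\section{Lower Bounds for Constant and Arbitrary Schedules}
\label{s:lower}

Randomizing the step size between trajectories cannot reproduce this gain.

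\begin{theorem}
\label{t:const}
For $d\ge2$ and $\kappa\ge4$,
\[
c\sqrt\kappa\,d^{1/4}\le\Cost_{\rm const}(d,\kappa)\le C\sqrt\kappa\,d^{1/4}\log^2d .
\]
\end{theorem}

Up to logarithms, the upper bound is that of \citet{apers}. Our contribution is the lower bound. The next result covers every rule, including those with irregular or unstable steps.

\begin{theorem}
\label{t:lower}
For $d\ge2$ and $\kappa>1$,
\begin{equation}
\Cost(d,\kappa)\ge c\,d^{\,w(\kappa)/4},\qquad w(\kappa)=1-\frac4\pi\arctan\kappa^{-1/4}.
\label{e:lower}
\end{equation}
If also $d\ge1+14\log^2\kappa$, then $\Cost(d,\kappa)\ge c\sqrt\kappa$.
\end{theorem}

Appendix~\ref{a:lower} proves both theorems. When $\kappa\ge\log^4d$, we have $d^{w(\kappa)/4}\ge e^{-1/\pi}d^{1/4}$. Theorems~\ref{t:ramp} and~\ref{t:lower} then determine the complexity up to logarithms.

\begin{corollary}
\label{c:main}
If $\kappa\ge\max(4,\log^4d)$ and $d\ge1+14\log^2\kappa$, then
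\[
c\big(\sqrt\kappa+d^{1/4}\big)\le\Cost(d,\kappa)\le C\big(\sqrt\kappa+d^{1/4}\big)\log^{7/2}d .
\]
\end{corollary}

For example, at $\kappa=\sqrt d$ the optimal cost is $\widetilde\Theta(d^{1/2})$ with constant steps and $\widetilde\Theta(d^{1/4})$ with scheduled steps. We now show that the corollary cannot extend to bounded $\kappa$.

\section{Exact Calibration at a Fixed Condition Number}
\label{s:cal}

For small steps, $\rho(\omega)$ is to leading order a multiple of the Fourier transform of $h^2$, viewed as a function of time (Lemma~\ref{l:born}). Following \citet{levy}, we start from a schedule with a small leading error and add one correction coefficient for each frequency to be matched.

\begin{theorem}
\label{t:cal}
For each $\kappa\ge1$ there is $C_\kappa$ with the following property. Let $r\ge1$, let $\omega_1,\dots,\omega_r\in[1,W]$ be frequencies, possibly repeated, and let $S\ge e^{C_\kappa r}$ be an integer. Then there is a schedule with $S$ steps such that
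\[
\prod_{k=1}^r(\omega-\omega_k)\quad\text{divides}\quad\rho(\omega).
\]
Its duration $T\in[r/W,\,C_\kappa r]$ is an integer multiple of $1/W$ that depends only on $\kappa$ and $r$. Moreover, $|a(\omega)-\cos\omega T|\le1/S$ on $[1,W]$.
\end{theorem}

\begin{corollary}
\label{c:free}
For every finite set of precision eigenvalues, there is one schedule with which HMC never rejects on any Gaussian whose precision spectrum lies in that set. The chain has a positive absolute spectral gap, bounded below independently of the dimension.
\end{corollary}

A zero of high multiplicity also makes $\rho$ small on a surrounding interval, so calibration is useful when the eigenvalues are unknown. Let $\underline\tau(\kappa)$ and $\overline\tau(\kappa)$ be the lower and upper limits of $\log\Cost(d,\kappa)/\log d$ as $d\to\infty$.

\begin{theorem}
\label{t:exp}
For every $\kappa>1$,
\[
0<\frac14-\frac1\pi\arctan\kappa^{-1/4}\le\underline\tau(\kappa)\le\overline\tau(\kappa)<\frac14 .
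\]
For $1<\kappa\le1+c$, we also have $\overline\tau(\kappa)\le C/\log\frac1{\kappa-1}$.
\end{theorem}

The three results are proved in Appendix~\ref{a:cal}.

\section{Related Work and Scope}

\citet{beskos} derive the $d^{1/4}$ scaling for product targets with a constant step size. \citet{lst} prove a lower bound of $\widetilde\Omega(\kappa\sqrt d)$ gradients per relaxation time on Gaussians when the step size and the step count are both deterministic. \citet{apers} avoid that bound by randomizing the duration, and we borrow this device and their unadjusted warm-up. \citet{breaking} extends the $\sqrt\kappa$ dependence beyond Gaussians and shows that it is necessary for constant steps of size at most $1/W$. \citet{chewi} show that any gradient method needs $\widetilde\Omega(\min(\sqrt\kappa\log d,d))$ queries on Gaussians. For $\sqrt d\le\kappa\le d^2$, Theorem~\ref{t:ramp} therefore makes leapfrog HMC optimal among all such methods, up to logarithms.

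The principle of cancelling a solver's error with one shared schedule, and the correction map in Appendix~\ref{a:cal}, come from \citet{levy}. They treat midpoint flow matching for a fixed spectrum and a sufficiently large budget. Our application also needs repeated frequencies and a bound on that budget in terms of $r$.

Raising the step size slowly to preserve adiabatic invariants is the warm-up procedure of \citet{saha} in celestial mechanics. Our ramps may also be viewed as the symmetric processors of \citet{processed}, built here from positive leapfrog steps. That work and \citet{bcs} reduce the Gaussian energy error by changing the integrator. \citet{diele} tune a two-stage splitting to conserve energy exactly at one frequency. Our base schedule in Appendix~\ref{a:cal} uses the Chebyshev weights of \citet{dolph}.

The lower bounds use the analyticity of a reflection coefficient, as do the classical limits on broadband impedance matching \citep{fano}. Combining one slow coordinate with many coordinates that cause rejections follows \citet{lst}. The factorization of $e^{-\Delta/2}$ over coordinates also appears in a Gaussian lower bound of \citet{persistence}.

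Our lower bounds concern Metropolized HMC with identity mass matrix, full momentum refreshment, and positive steps chosen independently of the state and of $A$. They do not cover state-dependent steps \citep{walnuts}, other integrators, or the unadjusted chain. The results are theoretical. We report no experiments and have not optimized the constants.

\section{Conclusion}

On Gaussian targets, Metropolized leapfrog HMC costs $\widetilde\Theta(\sqrt\kappa\,d^{1/4})$ gradients when each trajectory uses a single step size. With scheduled steps it costs $\widetilde\Theta(\sqrt\kappa+d^{1/4})$ in the range of Corollary~\ref{c:main}. At a fixed condition number, calibration lowers the exponent of $d$, although no schedule makes it zero when $\kappa>1$.

We have not determined the exact exponent for fixed $\kappa$. It also remains open which non-Gaussian targets admit the additive bound.

\begin{thebibliography}{99}
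\small
\bibitem[Apers et al.(2022)]{apers} S.~Apers, S.~Gribling and D.~Szil\'agyi. Hamiltonian Monte Carlo for efficient Gaussian sampling: long and random steps. arXiv:2209.12771, 2022.
\bibitem[Beskos et al.(2013)]{beskos} A.~Beskos, N.~Pillai, G.~Roberts, J.~M. Sanz-Serna and A.~Stuart. Optimal tuning of the hybrid Monte Carlo algorithm. \emph{Bernoulli}, 19, 2013.
\bibitem[Blanes et al.(2014)]{bcs} S.~Blanes, F.~Casas and J.~M. Sanz-Serna. Numerical integrators for the Hybrid Monte Carlo method. arXiv:1405.3153, 2014.
\bibitem[Blanes et al.(2021)]{processed} S.~Blanes, M.~P. Calvo, F.~Casas and J.~M. Sanz-Serna. Symmetrically processed splitting integrators for enhanced Hamiltonian Monte Carlo sampling. arXiv:2011.04401, 2021.
\bibitem[Bou-Rabee(2026a)]{breaking} N.~Bou-Rabee. Breaking resonance: Square-root acceleration for Metropolis-adjusted randomized Hamiltonian Monte Carlo. arXiv:2611.32322, 2026.
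\bibitem[Bou-Rabee(2026b)]{persistence} N.~Bou-Rabee. Persistence pays: Square-root condition-number dependence for Metropolis-adjusted kinetic Langevin Monte Carlo with a non-reversibly updated accept/reject uniform. arXiv:2610.35781, 2026.
\bibitem[Bou-Rabee et al.(2025)]{walnuts} N.~Bou-Rabee, B.~Carpenter, T.~S. Kleppe and S.~Liu. The within-orbit adaptive leapfrog No-U-Turn Sampler. arXiv:2506.18746, 2025.
\bibitem[Chewi et al.(2023)]{chewi} S.~Chewi, J.~de~Dios Pont, J.~Li, C.~Lu and S.~Narayanan. Query lower bounds for log-concave sampling. In \emph{FOCS}, 2023.
\bibitem[Diele et al.(2021)]{diele} F.~Diele, C.~Marangi, C.~Tamborrino and C.~Tarantino. Novel energy-preserving splitting integration for Hamiltonian Monte Carlo method. arXiv:2107.02654, 2021.
\bibitem[Dolph(1946)]{dolph} C.~L. Dolph. A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level. \emph{Proc. IRE}, 34, 1946.
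\bibitem[Duane et al.(1987)]{duane} S.~Duane, A.~D. Kennedy, B.~J. Pendleton and D.~Roweth. Hybrid Monte Carlo. \emph{Phys. Lett. B}, 195, 1987.
\bibitem[Fano(1950)]{fano} R.~M. Fano. Theoretical limitations on the broadband matching of arbitrary impedances. \emph{J. Franklin Inst.}, 249, 1950.
\bibitem[Janson(1997)]{janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem[Lee et al.(2021)]{lst} Y.~T. Lee, R.~Shen and K.~Tian. Lower bounds on Metropolized sampling methods for well-conditioned distributions. In \emph{NeurIPS}, 2021.
\bibitem[Levy and Elad(2026)]{levy} R.~Levy and M.~Elad. Correcting CondOT: Exact finite-step sampling in Gaussian flow matching. arXiv preprint, September 2026.
\bibitem[Saha and Tremaine(1992)]{saha} P.~Saha and S.~Tremaine. Symplectic integrators for solar system dynamics. \emph{Astron. J.}, 104, 1992.
\end{thebibliography}

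\appendix
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\section{Problem Setup and Exact Energy Error}
\label{a:setup}

Auxiliary notation is local to the proof in which it appears.

\subsection{The exact energy error}

\begin{proof}[Proof of Proposition~\ref{p:exact}]
Let $F=\diag(1,-1)$. Then $\det L=1$ and $FL(z)F=L(-z)=L(z)^{-1}$. Since the schedule is symmetric, $FM(\omega)F=M(-\omega)=M(\omega)^{-1}$. This gives the equal diagonal entries and the parities, and $\det M=1$ gives $a^2+b^2=1+\rho^2$. Expanding $\Delta_j=\frac12(|Mu|^2-|u|^2)$ with $u=(y_j,p_j)^\top$ gives \eqref{e:delta}. Finally, $\tr M^\top M=2+4\rho^2$, so
\[
\E e^{-\Delta_j/2}=\frac1{2\pi}\int e^{-(|u|^2+|Mu|^2)/4}\,du
=\det\Big(\frac{I+M^\top M}2\Big)^{-1/2}=(1+\rho^2)^{-1/2}.\qedhere
\]
\end{proof}

We will also use the coordinates $(y+ip,\,y-ip)$. Put $D=a-ib$ and $\mathsf p(\xi)=1+\xi+\xi^2/2+\xi^3/8$. In these coordinates, and for all complex arguments, $M$ and $L$ become
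\begin{equation}
\widetilde M(\omega)=\begin{pmatrix}D(\omega)&i\rho(\omega)\\-i\rho(\omega)&D(-\omega)\end{pmatrix},\qquad
\widetilde L(z)=\begin{pmatrix}\mathsf p(-iz)&iz^3/8\\-iz^3/8&\mathsf p(iz)\end{pmatrix}.
\label{e:complex}
\end{equation}
For real $\omega$ we have $|D|^2=1+\rho^2$. Since $L(z)$ is a product of three shears, $\|L(z)-I\|\le e^{2|z|}-1$, and hence
\begin{equation}
\|M(\omega)-I\|\le e^{2|\omega|T}-1\qquad(\omega\in\mathbb C).
\label{e:growth}
\end{equation}
For $0<z<2$, direct multiplication gives
\begin{equation}
L(z)=\mathsf Q(\psi)\,\mathsf O(\theta)\,\mathsf Q(-\psi),\qquad
\theta=2\arcsin\frac z2,\qquad \psi=-\frac14\log\Big(1-\frac{z^2}4\Big),
\label{e:frame}
\end{equation}
where $\mathsf Q(\psi)=\diag(e^\psi,e^{-\psi})$ and $\mathsf O(\theta)=\left(\begin{smallmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{smallmatrix}\right)$. Here $\sin\theta=z\sqrt{1-z^2/4}$.

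\subsection{From a small energy error to mixing}

\begin{proof}[Proof of Proposition~\ref{p:mix}]
Choose $k\le C\Lambda$ such that $(2/3)^k(5d+B^2)\le10^{-5}\varepsilon^2$. In both (a) and (b), a small enough $c$ ensures that $\sqrt d\,k\eta\le1/200$.

\step{Step 1: Compute the law of the unadjusted chain.}
Condition on the schedules and consider one coordinate started at $y$. After $i\le k$ iterations its law is $\mathcal N(\Pi_iy,v_i)$, where $\Pi_i=a_1\cdots a_i$, $v_0=0$, and $v_i=a_i^2v_{i-1}+(b_i+\rho_i)^2$. The quantity $e_i=v_i+\Pi_i^2-1$ satisfies
\[
e_0=0,\qquad e_i=a_i^2e_{i-1}+2\rho_i(b_i+\rho_i).
\]
The last term has modulus at most $3\eta$. Also $a_i^2\le1+\eta^2$ and $(1+\eta^2)^k\le4/3$. Thus $|e_i|\le4k\eta$.

After $k$ iterations, let $Z$ be the sum over all coordinates of $(v_k-1)^2+\Pi_k^2y^2$. Then $Z\le Z'+32dk^2\eta^2$, where $Z'$ is the sum of $\Pi_k^2(4+y^2)$. Averaging over the independent schedules gives
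\begin{equation}
\E Z'\le(2/3)^k\big(4d+|A^{1/2}(x_0-\mu)|^2\big).
\label{e:Z}
\end{equation}
The density of $\mathcal N(m,v)$ with respect to $\mathcal N(0,1)$ has second moment $(v(2-v))^{-1/2}e^{m^2/(2-v)}$ when $0<v<2$. If $Z\le1/4$, the conditional law therefore has $\chi^2$ divergence at most $e^{2Z}-1\le4Z$ from $\pi$. For every value of $Z$, its total variation distance from $\pi$ is at most $2\sqrt Z$. The unadjusted chain thus has error at most $2\sqrt{\E Z}$, which proves (b).

\step{Step 2: Show that most starting points mix in $k$ iterations.}
Couple the Metropolized and unadjusted chains from $x$ until the first rejection. If $\Delta^{(i)}$ are the energy errors along the unadjusted chain, then
\[
\TV(P^k(x,\cdot),\pi)\le r_1(x)+r_2(x),\qquad r_1(x)=2\sqrt{\E_xZ},\qquad r_2(x)=\sum_{i=1}^k\E_x|\Delta^{(i)}| .
\]
The inequality $r_1>1/8$ forces $\E_xZ'>0.003$. By \eqref{e:Z} and Markov's inequality, $\pi(r_1>1/8)\le\varepsilon^2/200$.

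Now let $x\sim\pi$ and condition on the schedules. By Step 1, the coordinates at each iteration are independent centered Gaussians with variances $1+O(k\eta)$. By \eqref{e:delta}, $\Delta^{(i)}$ has mean $O(dk\eta^2)$ and variance $O(d\eta^2)$, so its $L^2$ norm is $O(\sqrt d\,\eta)$. A quadratic polynomial $X$ in Gaussian variables satisfies $\|X\|_q\le Cq\|X\|_2$ for $q\ge2$ \citep[Chapter~5]{janson}. Jensen's inequality then gives
\[
\|r_2\|_{L^q(\pi)}\le Ckq\sqrt d\,\eta .
\]
Take $q=\log(200/\varepsilon^2)\le C\Lambda$. Under the hypothesis of (a), this norm is at most $1/(8e)$, so $\pi(r_2>1/8)\le\varepsilon^2/200$. Consequently $\TV(P^k(x,\cdot),\pi)\le1/4$ outside a set $E$ with $\pi(E)\le\varepsilon^2/100$.

\step{Step 3: Iterate.}
Let $\nu_i=\nu P^{ik}$. Its density has $L^2(\pi)$ norm at most $2$, so $|\nu_i-\pi|(E)\le2\sqrt{\pi(E)}\le\varepsilon/5$. The identity
\[
\nu_{i+1}-\pi=\int\big(P^k(x,\cdot)-\pi\big)\,(\nu_i-\pi)(dx)
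\]
gives $\TV(\nu_{i+1},\pi)\le\frac12\TV(\nu_i,\pi)+\varepsilon/5$. The error is at most $\varepsilon/2$ once $2^{-i}\le\varepsilon/10$.

From a cold start, \eqref{e:Z} shows that the first $k$ schedules give $Z\le1/4$ with probability at least $1-\varepsilon/2$. Conditionally on such schedules, the resulting density has $L^2(\pi)$ norm at most $\sqrt2$, and the preceding bound applies.
\end{proof}

\section{An Additive Bound from a Step-Size Ramp}
\label{a:ramp}

\begin{proof}[Proof of Theorem~\ref{t:ramp}]
Fix any integer $J\ge0$ and any $0<\omega\le W$. Extend \eqref{e:ramp} to real arguments and put $z(s)=\omega h(s)\in(0,1]$. Define $\theta(s)$ and $\psi(s)$ by \eqref{e:frame}. A subscript $n$ means evaluation at $s=n$, and $N=J+K$. No constant below depends on $J$, $\omega$, $W$ or $\gamma$.

\step{Step 1: Express the product as a composition of disc isometries.}
Identify $(y,p)$ with $\zeta=y+ip$. A real matrix $X$ of determinant one acts as $\zeta\mapsto\alpha\zeta+\beta\bar\zeta$ with $|\alpha|^2-|\beta|^2=1$. Set $m(X)=\beta/\bar\alpha$. The matrix $\mathsf O(\theta)$ acts as $\zeta\mapsto e^{-i\theta}\zeta$, and $\mathsf Q(\sigma)$ acts as $\zeta\mapsto\zeta\cosh\sigma+\bar\zeta\sinh\sigma$. Hence
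\[
m(\mathsf O(\theta)X)=e^{-2i\theta}m(X),\qquad
m(\mathsf Q(\sigma)X)=\frac{m(X)+\tanh\sigma}{1+m(X)\tanh\sigma}.
\]
Let $X_n=\mathsf Q(-\psi_n)L(z_{n-1})\cdots L(z_{-N})$ and $m_n=m(X_n)$. Then $X_{-N}=\mathsf Q(-\psi_{-N})$ and $M=\mathsf Q(\psi_{N+1})X_{N+1}$. Write $\delta f(s)=f(s+1)-f(s)$, and put $\sigma=-\delta\psi$ and $\chi=e^{-2i\theta}$. By \eqref{e:frame},
\[
m_{n+1}=\Phi_n(m_n),\qquad \Phi_n(m)=\frac{\chi_nm+\tanh\sigma_n}{1+\chi_nm\tanh\sigma_n}.
\]
Each $\Phi_n$ preserves the pseudohyperbolic metric $\varrho(m,m')=|m-m'|/|1-\bar mm'|$ on the unit disc.

\step{Step 2: Construct an approximate orbit.}
The function $G$ is $C^3$, and its first three derivatives are bounded. Since $G(\gamma(|s|-J))=G(\gamma(s-J))+G(\gamma(-s-J))$, we have $|(\log z)^{(l)}|\le C\gamma^l$ for $l=1,2,3$. Write $f\in\mathcal S(j,k)$ if
\[
|f^{(l)}(s)|\le C\gamma^{j+l}z(s)^k\qquad\text{for all }s\text{ and }0\le l\le3-j .
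\]
We use three rules.
\begin{itemize}
\item By the chain rule, $z^kF(z)\in\mathcal S(0,k)$ for every fixed smooth function $F$ on $[0,1]$.
\item By the product rule, multiplication by an element of $\mathcal S(0,k')$ maps $\mathcal S(j,k)$ into $\mathcal S(j,k+k')$.
\item The operator $\delta$ maps $\mathcal S(j,k)$ into $\mathcal S(j+1,k)$ for $j\le2$, because $z$ changes by a bounded factor on unit intervals.
\end{itemize}

Since $0<2\theta\le2\pi/3$, the function $z/(1-\chi)$ extends smoothly to $z\in[0,1]$. Thus $(1-\chi)^{-1}\in\mathcal S(0,-1)$. Also $\psi\in\mathcal S(0,2)$, so $\sigma\in\mathcal S(1,2)$. It follows that
\[
u:=\frac\sigma{1-\chi}\in\mathcal S(1,1),\qquad
v:=-\frac{\delta u}{1-\chi}\in\mathcal S(2,0),\qquad
\delta v\in\mathcal S(3,0).
\]
Put $\widehat m_n=u_n+v_n$, so that $|\widehat m_n|\le C(\gamma z_n+\gamma^2)$. The definitions give the exact identity
\[
\chi_n\widehat m_n+\sigma_n=u_{n+1}+v_n=\widehat m_{n+1}-(\delta v)_n .
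\]
Both $\widehat m_n$ and $\sigma_n$ are $O(\gamma)$, so $\Phi_n(\widehat m_n)=\chi_n\widehat m_n+\sigma_n+O(\gamma^3)$. For small $\gamma$, we conclude that
\begin{equation}
\varrho\big(\Phi_n(\widehat m_n),\widehat m_{n+1}\big)\le C\gamma^3 .
\label{e:defect}
\end{equation}

\step{Step 3: Add the defects.}
For $-J\le n\le J-3$, we have $\sigma_n=\widehat m_n=\widehat m_{n+1}=0$, and the left side of \eqref{e:defect} vanishes. At most $2K+3$ indices remain. Since $G(x)\ge x-1$, both $z_{-N}$ and $z_{N+1}$ are at most $e^{1-\gamma K}\le\gamma$. Therefore $m_{-N}$, $\widehat m_{-N}$, $\widehat m_{N+1}$ and $\psi_{N+1}$ are all $O(\gamma^2)$. The triangle inequality and the isometry property give
\[
|m(M)|\le C\gamma^2+C(2K+3)\gamma^3\le C\gamma^2\log(e/\gamma).
\]
By \eqref{e:complex}, $|m(M)|=|\rho|/\sqrt{1+\rho^2}$. Hence $|\rho(\omega)|\le\eta:=C\gamma^2\log(e/\gamma)$ for every $J$, and we may assume $\eta\le1/10$.

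\step{Step 4: Average over the plateau length.}
The ramps do not depend on $J$. Let $\theta_*$ be the angle in \eqref{e:frame} for $z=\omega/W$. As a function of $J$, the diagonal entry has the form $a=\mathcal A\cos(2J\theta_*+\varphi)$, with an amplitude $\mathcal A\ge0$ that is continuous in $\omega$. Step 3 gives $a^2\le1+\eta^2$ for all $J\ge0$. Thus $\mathcal A^2\le1+\eta^2$ whenever $\theta_*/\pi$ is irrational, and then for every $\omega$ by continuity.

For $\omega\in[1,W]$, we have $\sin2\theta_*\ge\sin\theta_*\ge\sqrt3/(2W)$. Summing a geometric series gives
\[
\E a^2\le\frac{1+\eta^2}2\Big(1+\frac1{\lceil4W\rceil\sin2\theta_*}\Big)\le\frac{1.01}2\Big(1+\frac1{2\sqrt3}\Big)<\frac23 .
\]
The rule is therefore $\eta$-accurate. The gradient counts follow from Proposition~\ref{p:mix}, with $\gamma=c\,d^{-1/4}\Lambda^{-3/2}$ in (a) and $\gamma=c\,\varepsilon^{1/2}d^{-1/4}\Lambda^{-1}$ in (b). For the bound on $\Cost$, take $\varepsilon=1/10$ and $B=0$.
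\end{proof}

\section{Lower Bounds for Constant and Arbitrary Schedules}
\label{a:lower}

Throughout this appendix, $t=\min(1,T)$.

\subsection{Reduction to a single schedule}

\begin{lemma}
\label{l:reduce}
Let $\mathsf m$ be a probability measure on $[1,W]$ and let $\Gamma>0$. Suppose that every schedule in some class satisfies
\begin{equation}
t^2\Big(\int|D|^{-1}\,d\mathsf m\Big)^{d-1}\le\frac S\Gamma .
\label{e:reduce}
\end{equation}
Then every rule supported on that class has $\sup_A\E[S]\,n_{\rm mix}\ge\Gamma/1000$.
\end{lemma}

\begin{proof}
Take $\mu=0$ and $A=\diag(1,\omega_2^2,\dots,\omega_d^2)$. Let $f(x)=\sin x_1$, $\nu=(1+f)\pi$, and $\mathcal E=\langle f,(I-P)f\rangle_\pi$. Since $1-\lambda^n\le n(1-\lambda)$ on $[-1,1]$, the spectral theorem gives
\[
2\TV(\nu P^n,\pi)\ge\langle f,P^nf\rangle_\pi\ge\frac{1-e^{-2}}2-n\mathcal E .
\]
Thus $n_{\rm mix}\ge1/(5\mathcal E)$.

Now use $\min(1,e^{-\Delta})\le e^{-\Delta/2}$ and Proposition~\ref{p:exact}. A given schedule contributes to $\mathcal E$ at most
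\[
\tfrac12\E\big[(\sin y_1'-\sin y_1)^2e^{-\Delta_1/2}\big]\prod_{j=2}^d|D(\omega_j)|^{-1}.
\]
The factor before the product is always at most $2$. If $T\le1$, then $\|M(1)-I\|\le7T$ by \eqref{e:growth}, and this factor is at most
\[
\frac{49T^2}{4\pi}\int_{\mathbb R^2}|u|^2e^{-|u|^2/4}\,du=196T^2 .
\]
Draw $\omega_2,\dots,\omega_d$ independently from $\mathsf m$ and average over the rule. By \eqref{e:reduce}, the mean of $\mathcal E$ is at most $200\,\E[S]/\Gamma$. Some choice of $A$ therefore has $\mathcal E\le200\,\E[S]/\Gamma$.
\end{proof}

We will repeatedly use $e^{-x}\le x^{-\beta}$ for $x>0$ and $0<\beta\le1$.

\subsection{Constant schedules}

\begin{proof}[Proof of Theorem~\ref{t:const}]
For $S$ steps of size $h$, put $z=h\omega$. The Cayley--Hamilton theorem gives
\[
\rho=\frac{z^3}8\,\mathcal U_{S-1}(1-z^2/2),
\]
where $\mathcal U_{S-1}$ is the Chebyshev polynomial of the second kind. For $z\ge2$, this implies $|\rho|\ge z^3/8$. For $z<2$, we have
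\begin{equation}
\rho=\frac{z^2\sin S\theta}{8\sqrt{1-z^2/4}},\qquad a=\cos S\theta .
\label{e:constant}
\end{equation}
For the upper bound, take $h=\sqrt\eta/W$ with $\eta=c/(\sqrt d\log^2d)$, and let $S$ be uniform on $\{1,\dots,\lceil4/h\rceil\}$. By \eqref{e:constant} and a geometric sum, this rule is $\eta$-accurate. Proposition~\ref{p:mix} applies.

For the lower bound, let $\mathsf m$ be uniform on $[W/2,W]$ and put $\xi=hW$. Then $z$ is uniform on $[\xi/2,\xi]$ and $T=S\xi/W$. We verify \eqref{e:reduce} with $\Gamma=cWd^{1/4}$.

If $\xi\ge4$, then $|\rho|\ge\xi^3/64\ge\xi/4$, so $|D|^{-1}\le\min(4/\xi,2^{-1/2})$. The left side of \eqref{e:reduce} is at most $(4S/W)2^{-(d-2)/2}$, as required.

If $\xi<4$, we claim that
\begin{equation}
\mathsf m\big\{|\rho|\ge c\,\xi^2\min(1,S\xi)\big\}\ge\tfrac1{30}.
\label{e:claim}
\end{equation}
For $3\le\xi<4$, use the event $z\ge2$, which has probability at least $2/3$. For $\xi<3$, restrict to $z\in[\xi/2,3\xi/5]$, which has probability $1/5$. On this interval $1\le d\theta/dz\le3$, and $S\theta$ sweeps an interval of length $l\ge S\xi/10$. The part of the latter on which $|\sin|\le\epsilon$ has length at most $\epsilon(l+2\pi)$. This is at most $l/2$ when $\epsilon=\min(1,l)/15$. Equation~\eqref{e:constant} now gives \eqref{e:claim}.

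It follows that $\int|D|^{-1}d\mathsf m\le\exp(-c\,\xi^4\min(1,S\xi)^2)$. Since $t^2\le(S\xi/W)\min(1,S\xi)$, the left side of \eqref{e:reduce} is at most
\[
\frac{S\xi}W\min(1,S\xi)\cdot\frac C{d^{1/4}\,\xi\,\min(1,S\xi)^{1/2}}\le\frac{CS}{Wd^{1/4}}.\qedhere
\]
\end{proof}

\subsection{Complex frequencies}

\begin{lemma}
\label{l:analytic}
Every schedule has the following properties.
\begin{enumerate}
\item[(i)] $|D|^2\ge1+|\rho|^2$ for $\operatorname{Im}\omega\ge0$. In particular, $R=i\rho/D$ is holomorphic and bounded by $1$ there.
\item[(ii)] $D(is)=1+Ts+\cdots$ is a polynomial in $s$ of degree at most $3S$ with nonnegative coefficients.
\item[(iii)] For $s>0$, the value $R(is)$ is real and $R(is)\ge\min(1,sT)^3/(156\,S^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), consider the form $|y+ip|^2-|y-ip|^2=-4\operatorname{Im}(\bar yp)$ on $\mathbb C^2$. The update $y\leftarrow y+zp$ increases it by $4|p|^2\operatorname{Im}z$. The update $p\leftarrow p-zy/2$ increases it by $2|y|^2\operatorname{Im}z$. Apply the schedule to the vector whose coordinates in \eqref{e:complex} are $(1,0)$. Its image is $(D,-i\rho)$, which proves (i).

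For (ii), put $\omega=is$ and $v=ip$. The updates become $y\leftarrow y+shv$ and $v\leftarrow v+shy/2$. The number $D(is)$ is the final value of $(y+v)/2$ when initially $y=v=1$. There are $3S$ updates, all with nonnegative coefficients.

For (iii), put $\xi_n=sh_n$. The first row of $\widetilde M(is)$ is proportional to $(1,R(is))$. Multiplying a row $(1,x)$ on the right by $\widetilde L(i\xi)$ gives a multiple of $(1,\Psi_\xi(x))$, where
\[
\Psi_\xi(x)=\frac{\xi^3/8+x\,\mathsf p(-\xi)}{\mathsf p(\xi)-x\xi^3/8}
=\frac{(1-x)\,\xi^3/8+x\,(1-\xi+\xi^2/2)}{(1-x)\,\mathsf p(\xi)+x\,(1+\xi+\xi^2/2)} .
\]
Thus $R(is)=\Psi_{\xi_1}\circ\dots\circ\Psi_{\xi_S}(0)$. The second expression shows that $\Psi_\xi$ maps $[0,1]$ into itself. For $\xi\ge1$, it also shows that on this interval
\[
\Psi_\xi(x)\ge\min\Big(\frac{\xi^3}{8\mathsf p(\xi)},\ \frac{1-\xi+\xi^2/2}{1+\xi+\xi^2/2}\Big)\ge\min\Big(\frac1{21},\frac16\Big)=\frac1{21}.
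\]
For $\xi\le1$, Taylor's theorem gives $\mathsf p(-\xi)\ge e^{-\xi}$, and $\mathsf p(\xi)\le\min(e^\xi,21/8)$. The first expression then gives
\[
\Psi_\xi(x)\ge\xi^3/21+e^{-2\xi}x .
\]
Let $k$ be the first index with $\xi_1+\dots+\xi_k\ge\min(1,sT)$. Then $\xi_1+\dots+\xi_{k-1}<1$. The two estimates and H\"older's inequality yield
\[
R(is)\ge\frac{e^{-2}}{21}\sum_{n=1}^k\min(\xi_n,1)^3\ge\frac{\min(1,sT)^3}{156\,S^2}.\qedhere
\]
\end{proof}

\subsection{Arbitrary schedules}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
\step{Step 1: Prove the dependence on the dimension.}
Take $s=\sqrt W\ge1$, and note that
\[
\int_1^W\frac{2s\,d\omega}{\pi(s^2+\omega^2)}=1-\frac4\pi\arctan\frac1s=w(\kappa)=:w .
\]
Let $\mathsf m$ be this measure on $[1,W]$ divided by $w$. For a bounded holomorphic function on the upper half-plane, $\log|R(is)|$ is at most the Poisson integral of $\log|R|$. On the real line, $\log|R|$ is even and nonpositive. Hence $\log R(is)\le w\int\log|R|\,d\mathsf m$. Jensen's inequality and Lemma~\ref{l:analytic}(iii) give
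\[
\int|R|^2\,d\mathsf m\ge\Big(\frac{t^3}{156\,S^2}\Big)^{2/w}.
\]
For real $\omega$, we have $|D|^{-1}=\sqrt{1-|R|^2}\le1-|R|^2/2$. Using $e^{-x}\le x^{-w/4}$, we bound the left side of \eqref{e:reduce} by
\[
t^2\exp\Big[-\frac{d-1}2\Big(\frac{t^3}{156\,S^2}\Big)^{2/w}\Big]
\le t^2\Big(\frac{d-1}2\Big)^{-w/4}\frac{\sqrt{156}\,S}{t^{3/2}}\le CS\,d^{-w/4}.
\]
Lemma~\ref{l:reduce} proves \eqref{e:lower}.

\step{Step 2: Show that an accurate schedule must have many steps.}
Put $u(\omega)=\log|D(\omega)|\ge0$ and $E=\{\omega\in[1,W]:u(\omega)>1/5\}$. We claim that
\begin{equation}
\int_E\frac{d\omega}\omega\le\frac1{10}\qquad\Longrightarrow\qquad t\le\frac{84\,S}W .
\label{e:dichotomy}
\end{equation}
Let $U(s)=\log D(is)$. The polynomial $D$ has no zeros in the closed upper half-plane, so the Poisson formula, applied to each linear factor, gives
\[
\frac{U(s)}s=\frac2\pi\int_0^\infty\frac{u(\omega)}{\omega^2+s^2}\,d\omega .
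\]
In particular, $U(s)/s$ is nonincreasing. By Lemma~\ref{l:analytic}(ii), $U$ is nondecreasing, and for $s>0$,
\[
u(s)\le U(s),\qquad U(s)\ge\log(1+sT),\qquad U(4s)-U(s)\le3S\log4 .
\]

Now take $s=10/t$ and $v=U(s)/s$. Then $v\ge2/s=t/5$, and $u(\omega)\le v\max(s,\omega)$ for all $\omega>0$. If $W<4s$, then $t<40/W$ and the conclusion of \eqref{e:dichotomy} holds. Otherwise, consider
\[
v-\frac{U(W)}W=\frac2\pi\int_0^\infty\frac{u(\omega)}{\omega^2+s^2}\cdot\frac{W^2-s^2}{\omega^2+W^2}\,d\omega .
\]
The sets $[0,1]$, $[1,W]\setminus E$, $E$ and $[W,\infty)$ contribute at most, respectively,
\[
\frac{2v}{\pi s}\le\frac v{5\pi},\qquad
\frac1{5s}\le\frac v{10},\qquad
\frac{2v}\pi\int_E\frac{d\omega}\omega\le\frac v{5\pi},\qquad
\frac{2v}\pi\int_W^\infty\frac{W^2\,d\omega}{\omega(\omega^2+W^2)}=\frac{v\log2}\pi .
\]
Their sum is less than $v/2$. Thus $U(W)\ge vW/2$, while $U(W/4)\le vW/4$ because $W/4\ge s$. Therefore $3S\log4\ge vW/4\ge tW/20$, which proves \eqref{e:dichotomy}.

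\step{Step 3: Prove the dependence on the condition number.}
Let $\mathsf m(d\omega)=d\omega/(\omega\log W)$ on $[1,W]$. If $t\le84S/W$, then \eqref{e:reduce} holds with $\Gamma=W/84$. Otherwise, \eqref{e:dichotomy} gives
\[
\int|D|^{-1}\,d\mathsf m\le1-\frac{1-e^{-1/5}}{10\log W}\le\exp\Big(-\frac1{56\log W}\Big).
\]
Since $d-1\ge14\log^2\kappa=56\log^2W$, the left side of \eqref{e:reduce} is then at most $1/W$. Lemma~\ref{l:reduce} completes the proof.
\end{proof}

\section{Exact Calibration at a Fixed Condition Number}
\label{a:cal}

In this appendix, constants may depend on $W$ but not on $m$, $r$, $S$ or the prescribed frequencies.

\subsection{Profiles and their leading error}

Let $\ell=1/W$, $m\ge1$ and $T=(2m+1)\ell$. A \emph{profile} is a function $g$ on $[-T/2,T/2]$ that equals $g_j>0$ on the cell of length $\ell$ centered at $j\ell$, for $|j|\le m$, with $g_{-j}=g_j$. Given $S$, define a grid $-T/2=t_0<\dots<t_S=T/2$ by
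\[
\int_{t_{n-1}}^{t_n}g^{-1/2}\,dt=\delta:=\frac1S\int_{-T/2}^{T/2}g^{-1/2}\,dt .
\]
The steps $h_n=t_n-t_{n-1}$ form a schedule that depends continuously on $(g_j)$. A step contained in cell $j$ has size $\delta\sqrt{g_j}$, and every step is at most $\bar h=\delta\max_j\sqrt{g_j}$.

\begin{lemma}
\label{l:born}
Suppose that $m\bar h^2\le1$. For complex $\omega$ with $|\omega|\le W+1$,
\begin{equation}
\Big|\rho(\omega)-\frac{\delta^2\omega^2\sin\omega\ell}8\sum_{|j|\le m}g_je^{2ij\omega\ell}\Big|\le Cm^2\bar h^3e^{T|\operatorname{Im}\omega|}.
\label{e:born}
\end{equation}
For real $\omega$ in the same range, $|a(\omega)-\cos\omega T|\le Cm\bar h^2$.
\end{lemma}

\begin{proof}
By \eqref{e:complex}, $\widetilde L(z)=\diag(e^{-iz},e^{iz})+E(z)$, where $E_{12}(z)=iz^3/8$ and $\|E(z)\|\le C|z|^3$ for $|z|\le W+1$. Expand the product $\widetilde M$, using $\sum_nh_n^3\le T\bar h^2\le C$. The terms with at least one factor $E$ have total norm at most $Cm\bar h^2e^{T|\operatorname{Im}\omega|}$. This proves the estimate for $a=\operatorname{Re}D$. The terms with at least two factors $E$ have total norm at most $Cm^2\bar h^4e^{T|\operatorname{Im}\omega|}$.

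The terms with exactly one factor $E$ contribute
\[
\frac{i\omega^3}8\sum_{n=1}^Sh_n^3e^{i\omega(t_{n-1}+t_n)}
\]
to $\widetilde M_{12}=i\rho$. Replace the $n$th summand by $\delta^2\int_{t_{n-1}}^{t_n}g(t)e^{2i\omega t}dt$. For a step within one cell, the error is at most $Ch_n^4e^{T|\operatorname{Im}\omega|}$. There are at most $2m$ other steps, each with error at most $2\bar h^3e^{T|\operatorname{Im}\omega|}$. Summing these errors and integrating over the cells gives \eqref{e:born}.
\end{proof}

\subsection{A base profile with a small leading error}

Put $\sigma=\sin\ell$ and $\lambda=\cos\ell\in(0,1)$. Define the Dolph--Chebyshev weights $g_j^0$ by
\[
Q_m(\omega)=\tr\begin{pmatrix}e^{i\omega\ell}&\sigma\\ \sigma&e^{-i\omega\ell}\end{pmatrix}^{2m}=\sum_{|j|\le m}g_j^0e^{2ij\omega\ell}.
\]
Expand the trace as a sum over the $4^m$ sequences of $2m$ signs, read cyclically. A sequence with $m+j$ plus signs and $k$ sign changes contributes $\sigma^ke^{2ij\omega\ell}$. For every $j$, some such sequence has $k\le2$. Hence
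\begin{equation}
g_{-j}^0=g_j^0,\qquad \sigma^2\le g_j^0\le4^m .
\label{e:weights}
\end{equation}
The matrix being powered has trace $2\cos\omega\ell$ and determinant $\lambda^2$. For $\omega\in[1,W]$, we have $0<\cos\omega\ell\le\lambda$, so both eigenvalues have modulus $\lambda$. By continuity of the spectral radius, there are $\lambda_1<1$ and $0<\epsilon_0\le1/4$ such that
\begin{equation}
|Q_m|\le2\lambda^{2m}\ \text{ on }[1,W],\qquad
|Q_m|\le2\lambda_1^{2m}\ \text{ on }\Omega=\{\omega\in\mathbb C:\operatorname{dist}(\omega,[1,W])<\epsilon_0\}.
\label{e:small}
\end{equation}

\subsection{From the base profile to exact zeros}

\begin{proof}[Proof of Theorem~\ref{t:cal}]
\step{Step 1: Invert the linear response.}
For $\boldsymbol\vartheta=(\vartheta_0,\dots,\vartheta_{r-1})\in\mathbb R^r$, put
\[
q_{\boldsymbol\vartheta}(\omega)=\sum_{|j|<r}\vartheta_{|j|}e^{2ij\omega\ell}.
\]
These functions are exactly the real polynomials of degree less than $r$ in $X(\omega)=\cos2\omega\ell$. The closure of $\Omega$ lies in the strip $0<\operatorname{Re}\omega<\pi W/2$. On this strip, $X$ is injective and $\omega^2\sin\omega\ell$ does not vanish.

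Let $f$ be bounded and holomorphic on $\Omega$, and real at real points. By Hermite interpolation, there is a unique vector $\mathcal If\in\mathbb R^r$ such that $f-q_{\mathcal If}$ vanishes at $\omega_1,\dots,\omega_r$, counted with multiplicity. The map $\mathcal I$ is linear, and $\mathcal Iq_{\boldsymbol\vartheta}=\boldsymbol\vartheta$. With $x_k=X(\omega_k)$, Newton's form of the interpolating polynomial is
\[
\sum_{k=1}^r\Big(\frac1{2\pi i}\oint\frac{f(X^{-1}(\xi))\,d\xi}{(\xi-x_1)\cdots(\xi-x_k)}\Big)(x-x_1)\cdots(x-x_{k-1}),
\]
where the contour is a fixed curve in $X(\Omega)$ around $X([1,W])$. This polynomial is bounded on $[-1,1]$ by $C_1^r\sup_\Omega|f|$. The entries of $\mathcal If$ are its Fourier coefficients after the substitution $x=\cos\phi$. Thus
\begin{equation}
\|\mathcal If\|_\infty\le C_1^r\sup_\Omega|f| .
\label{e:inverse}
\end{equation}

\step{Step 2: Bound the remainder uniformly.}
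For $\|\boldsymbol\vartheta\|_\infty\le\sigma^2/2$ and $m\ge r$, use the profile $g_j=g_j^0+\vartheta_{|j|}$, where $\vartheta_j=0$ for $j\ge r$. By \eqref{e:weights}, $\sigma^2/2\le g_j\le2\cdot4^m$. Hence $\delta\le Cm/S$ and $\bar h\le2^{m+1}\delta$. Lemma~\ref{l:born} gives a constant $C_2$ such that, for $S\ge C_2^m$,
\[
F_{\boldsymbol\vartheta}(\omega):=\frac{8\rho(\omega)}{\delta^2\omega^2\sin\omega\ell}
=Q_m(\omega)+q_{\boldsymbol\vartheta}(\omega)+E_{\boldsymbol\vartheta}(\omega),\qquad
\sup_\Omega|E_{\boldsymbol\vartheta}|\le\frac{C_2^m}S .
\]

\step{Step 3: Find a fixed point of the correction map.}
Define
\[
\mathcal T(\boldsymbol\vartheta)=\boldsymbol\vartheta-\mathcal IF_{\boldsymbol\vartheta}=-\mathcal I(Q_m+E_{\boldsymbol\vartheta}).
\]
This map is continuous. By \eqref{e:small} and \eqref{e:inverse},
\[
\|\mathcal T(\boldsymbol\vartheta)\|_\infty\le2C_1^r\lambda_1^{2m}+C_1^rC_2^m/S .
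\]
Take $m=B_0r$, with an integer $B_0\ge1$ so large that the first term is at most $\sigma^2/4$ for every $r\ge1$. Then choose $C_\kappa$ so that $S\ge e^{C_\kappa r}$ implies $S\ge C_2^m$ and makes the second term at most $\sigma^2/4$. The map $\mathcal T$ now sends the cube $\|\boldsymbol\vartheta\|_\infty\le\sigma^2/2$ into itself. Brouwer's theorem provides a fixed point. At that point $\mathcal IF_{\boldsymbol\vartheta}=0$, so $\rho$ has the required zeros.

The duration is $T=(2B_0r+1)/W$. On $[1,W]$, Lemma~\ref{l:born} gives $|a-\cos\omega T|\le Cm^34^m/S^2$. After enlarging $C_\kappa$, this is at most $1/S$, and $T\le C_\kappa r$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:free}]
After rescaling, the distinct frequencies satisfy $\omega_k\ge1$. Choose $W\ge\max_k\omega_k$ so that every $\omega_k/(\pi W)$ is irrational. The duration in Theorem~\ref{t:cal} then satisfies $|\cos\omega_kT|<1$ for all $k$. For large $S$, we obtain $\rho(\omega_k)=0$ and $|a(\omega_k)|<1$. By \eqref{e:delta}, every proposal is accepted. Each coordinate evolves by $y'=ay+bp$ with $a^2+b^2=1$, and this kernel multiplies the $n$th Hermite polynomial by $a^n$. The absolute spectral gap is therefore at least $1-\max_k|a(\omega_k)|$.
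\end{proof}

\subsection{The exponent of the dimension}

\begin{proof}[Proof of Theorem~\ref{t:exp}]
The lower bound is \eqref{e:lower}.

\step{Step 1: Turn accurate schedules into rules.}
Let $\alpha,\beta>0$. Suppose that a sequence of schedules, indexed by $m$, satisfies
\begin{equation}
S=O(e^{\alpha m}),\qquad \sup_{[1,\kappa]}|\rho|=O(e^{-\beta m}),\qquad T\to\infty,\qquad \sup_{[1,\kappa]}|a(\omega)-\cos\omega T|\to0 .
\label{e:family}
\end{equation}
Multiply all steps by one random number $\xi$ that is uniform on $[1,\sqrt\kappa]$. This replaces $M(\omega)$ by $M(\xi\omega)$, and $\xi\omega\in[1,\kappa]$ whenever $\omega\in[1,\sqrt\kappa]$. Moreover, $\E\cos^2(\xi\omega T)\to1/2$ uniformly in these $\omega$. The resulting rule is $O(e^{-\beta m})$-accurate for large $m$. Proposition~\ref{p:mix} applies with $m=(\log d)/(2\beta)+O(\log\log d)$, and gives $\overline\tau(\kappa)\le\alpha/(2\beta)$.

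\step{Step 2: Beat the exponent $1/4$ for every $\kappa$.}
Use the base profile $g^0$, constructed with $\kappa$ in place of $W$, and take $S=\lceil(8/\lambda^2)^m\rceil$. Then $\delta\le Cm/S$ and $\bar h\le2^m\delta\le Cm4^{-m}$. On $[1,\kappa]$, Lemma~\ref{l:born} and \eqref{e:small} give, for large $m$,
\[
|\rho|\le C\delta^2\lambda^{2m}+Cm^28^m\delta^3\le Cm^5\lambda^{2m}S^{-2}.
\]
Thus \eqref{e:family} holds with $\alpha=\log(8/\lambda^2)$ and $\beta=2\alpha+\log(1/\lambda)>2\alpha$. Hence $\overline\tau(\kappa)<1/4$.

\step{Step 3: Use a multiple zero when $\kappa$ is close to $1$.}
Apply Theorem~\ref{t:cal} with condition number $4$, and call its constant $C_*$. Take $\omega_1=\dots=\omega_r=1$ and $S=\lceil e^{C_*r}\rceil$. Then $\rho$ has a zero of order at least $r$ at $1$. By \eqref{e:growth}, $|\rho|\le\|M\|\le e^{4C_*r}$ on the disc $|\omega-1|\le1$. For $\kappa\le2$, the Schwarz lemma gives
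\[
\sup_{[1,\kappa]}|\rho|\le\big(e^{4C_*}(\kappa-1)\big)^r .
\]
If $\kappa-1\le e^{-8C_*}$, then \eqref{e:family} holds, with index $r$, for $\alpha=C_*$ and $\beta=\frac12\log\frac1{\kappa-1}$. Step 1 yields $\overline\tau(\kappa)\le C_*/\log\frac1{\kappa-1}$.
\end{proof}

\end{document}
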